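# Upper bounds on expected utilities that converge at the best possible rate

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies upper bounds that are obtained by telling a decision maker more than she is entitled to know. Well-chosen information makes the past irrelevant, so that the decision problem becomes easy, but it also inflates the expected utility. We determine how small the inflation can be kept when the easy problem must have a given size.

Nilsson and Höhle (2001) built two anytime procedures on this idea. For a partially observable Markov decision problem (POMDP) with $k$ stages, they disclose the state with a delay $m$. Their Theorem 2 says that the resulting diagrams are soluble, that the bounds decrease with $m$, and that the bound is exact for $m=k$. There is no rate. The tables grow exponentially in $m$, and the bound may stand still until the last step. For general limited memory influence diagrams (LIMIDs), their Theorem 10 gives decreasing bounds, which need not converge to the maximum expected utility.

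These bounds have since been used for branch-and-bound search (Yuan *et al.* 2010; Khaled *et al.* 2013). Related ones come from linear programs (Parmentier *et al.* 2019), from short delays (Krale *et al.* 2025), and from disclosing a region that contains the state (Zhang and Liu 1997). Closest to our work is interpolation between $N$ beliefs (Lovejoy 1991; Hauskrecht 2000; Yu and Bertsekas 2004). For a POMDP with $n$ states, the published error bounds that we know are additive and proportional to the mesh, which has order $N^{-1/(n-1)}$. Other guarantees require informative observations (Golowich *et al.* 2022). Mauá *et al.* (2012) achieve a small relative error for LIMIDs of bounded treewidth and bounded state spaces. Their treewidth counts informational arcs, so it is unbounded for POMDPs with full memory.

We make three contributions. Write

$$\kappa=\left(1-N^{-2/(n-1)}\right)^{-1},\qquad N\ge n\ge 2. \tag{1}$$

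Firstly, we disclose a designed signal in place of the state. For every POMDP with non-negative utilities this gives a soluble diagram with at most $N$ beliefs per stage, whose value exceeds the true one by a factor of at most $\kappa^{Ck}$. In particular, $N=\lceil(729k/\varepsilon)^{(n-1)/2}\rceil$ is enough for relative error $\varepsilon\le1$.

Secondly, we show that some POMDP forces a factor of at least $\kappa^{ck}$, whatever signals are used. Both $c$ and $C$ are absolute constants. Thus the logarithm of the best guarantee is determined up to a constant factor, simultaneously in $n$, $k$ and $N$. We also show that order $(k/\varepsilon)^{(n-1)/2}$ beliefs are needed for absolute error $\varepsilon$, even if the hidden state never changes.

Thirdly, we obtain convergence, at the same rate, for general LIMIDs.

The exponent $2/(n-1)$ is familiar from one-stage problems. It governs the approximation of convex bodies by polytopes (Dudley 1974; Bronshtein and Ivanov 1975; Naszódi *et al.* 2017) and the upgrading of communication channels (Kartowsky and Tal 2017; Ordentlich and Tal 2020). Here the approximations at all stages must fit together into one decision problem. For the converse we must show that an error is incurred anew at each stage.

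## 2 Limited Memory Influence Diagrams

This section fixes the notation. The general theory is due to Lauritzen and Nilsson (2001).

### 2.1 Notation and terminology

A LIMID $\mathcal L$ is a directed acyclic graph of chance, decision and value nodes. The parents of a node $v$ are $\mathrm{pa}(v)$, and its family is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A set $S$ of variables has a finite set $\mathcal X_S$ of configurations. A strategy $q$ chooses each decision $d$ on the basis of $\mathrm{pa}(d)$. Its expected total utility is $\mathrm{EU}(q)$, and the maximum over $q$ is $\mathrm{EU}(\mathcal L)$. We assume that all utilities are non-negative, which can be arranged by adding constants.

The LIMID is *soluble* if its decisions can be ordered $d_1,\dots,d_k$ so that, for each $t$, the set $\mathrm{fa}(d_t)$ d-separates the value nodes descending from $d_t$ from the families of $d_1,\dots,d_{t-1}$. One backward pass of Single Policy Updating then finds an optimal strategy. A *covering* of $\mathcal L$ is obtained by adding arcs into decision nodes.

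An *$N$-chain* is a LIMID with chance nodes $z_t$, decisions $d_t$ and value nodes $u_t$, in which each $z_t$ has at most $N$ states and

$$\mathrm{pa}(d_t)=\{z_t\},\qquad \mathrm{pa}(z_{t+1})=\mathrm{pa}(u_t)=\{z_t,d_t\}.$$

It is soluble. With $A$ actions per stage it is evaluated in $O(kAN^2)$ operations.

For vectors, $|x|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $x1_F$ is $x$ with the coordinates outside $F$ set to zero.

### 2.2 POMDPs

At stage $t=1,\dots,k$, a POMDP has a hidden state $s_t$ with $n\ge2$ possible values, an observation $o_t$, a decision $d_t$ and a reward $u_t(s_t,d_t)$. In its LIMID $\mathcal L$, the parents of $d_t$ are $o_1,\dots,o_t$ and $d_1,\dots,d_{t-1}$. We put

$$\pi^o(s)=P(s_1=s,\,o_1=o),$$

$$(M_t^{a,o}x)(s')=\sum_s P(s_{t+1}=s',\,o_{t+1}=o\mid s_t=s,\,d_t=a)\,x(s).$$

The transition probabilities may sum to less than one, the remainder being the probability that the process stops. Formally, it then enters an observed absorbing state without rewards. That state is not counted in $n$ or in $N$.

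**Example 1 (A Sensor example)** A component is sound or faulty, with equal probabilities. It is inspected $k$ times by binary sensors, whose error rates may vary from stage to stage. A reward of one is paid if $d_k$ names its condition correctly. The covering $\mathcal L^m$ of Nilsson and Höhle has arcs from $s_t$ to $d_{t+m}$. Hence $\mathrm{EU}(\mathcal L^m)=1$ for all $m<k$, however poor the sensors are. At $m=k$ the last policy has $2^k$ observation sequences to deal with.

### 2.3 Signal coverings

In Example 1, a single arc from a state already discloses too much. We therefore allow information to be given in smaller portions.

**Definition 1** A *signal covering* $\mathcal L'$ of a POMDP $\mathcal L$ is obtained by adding chance nodes $z_1,\dots,z_k$, with arcs from $z_t$ into $d_t,\dots,d_k$. The distribution of $z_t$ may depend in any way on $s_i,o_i$ for $i\le t$ and on $z_i,d_i$ for $i<t$.

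Nothing is forgotten in $\mathcal L'$, so it is soluble. The signals can be ignored, so $\mathrm{EU}(\mathcal L')\ge\mathrm{EU}(\mathcal L)$.

A *history* at stage $t$ is a configuration of $\mathrm{pa}(d_t)$ that is possible under some strategy and in which the process has not stopped. Its *belief* is the conditional distribution of $s_t$ given the history. This does not depend on the strategy.

**Definition 2** The *width* of $\mathcal L'$ is the largest number of distinct beliefs at any one stage.

The covering $\mathcal L^m$ corresponds to $z_t=s_{t-m}$. With $A$ actions and $B$ observations its width is at most $n(AB)^m$.

## 3 Upper bounds for POMDPs

We design the signals so that the beliefs stay on a finite grid. The grid is fitted to the utility that is still to be earned.

### 3.1 Grids

Let $\mathcal F$ be the class of functions $f:\mathbb R_+^n\to\mathbb R_+$ that are non-decreasing, convex and positively homogeneous. They are subadditive, and hence satisfy $|f(x)-f(y)|\le\sum_i|x(i)-y(i)|f(e_i)$.

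A *grid* is a finite set $G$ of probability vectors that contains $e_1,\dots,e_n$ and is closed under conditioning. The latter means that if $g\in G$ and $g1_F\ne0$, then a multiple of $g1_F$ is in $G$. Define

$$f^G(x)=\min\Big\{\sum_{g\in G}\lambda_gf(g)\ :\ \lambda\ge0,\ \sum_{g\in G}\lambda_g\,g=x\Big\}. \tag{2}$$

**Lemma 1** *If $f\in\mathcal F$ and $G$ is a grid, then $f^G\in\mathcal F$. Moreover $f^G\ge f$, with equality on $G$.*

**Proof:** Convexity and homogeneity are clear from (2), and the last statement follows from the subadditivity of $f$. Suppose $\lambda$ attains $f^G(x)$. Since $G$ is closed under conditioning,

$$f^G(x1_F)\le\sum_g\lambda_gf(g1_F)\le f^G(x).$$

Every $y$ with $0\le y\le x$ is a convex combination of the vectors $x1_F$. Hence $f^G(y)\le f^G(x)$. •

**Lemma 2** *Let $n,\ell\ge1$ be integers and $f\in\mathcal F$. There is a grid $G$ with*

$$|G|\le(2^n-1)\binom{n\ell+n-1}{n-1}\le(9\ell+9)^{n-1}\qquad\text{and}\qquad f^G\le\Big(1-\frac1{4\ell^2}\Big)^{-1}f.$$

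With unspecified constants, this can be deduced from the polytope approximation theorem of Naszódi *et al.* (2017). Appendix A gives a direct proof that also produces the grid points. The lemma extends to every budget $N$:

**Corollary 1** *Let $f\in\mathcal F$ and $N\ge n\ge2$. There is a grid with $|G|\le N$ and $f^G\le\kappa^{2300}f$. If $N\ge18^{n-1}$, the same grid satisfies $f^G\le\exp(243N^{-2/(n-1)})f$.*

**Proof:** Put $\tau=N^{-2/(n-1)}$, so that $\log\kappa\ge\tau$.

Suppose $N\ge18^{n-1}$, and take the largest $\ell$ with $(9\ell+9)^{n-1}\le N$. Then $N^{1/(n-1)}\le27\ell$. The logarithm of the factor in Lemma 2 is at most $1/(3\ell^2)\le243\tau$, which gives both statements.

Otherwise $\tau>1/324$. Take the largest $r$ with $n18^{r-1}\le N$, so that $1\le r\le n$. Split the coordinates into $\lceil n/r\rceil\le 2n/r$ blocks of size at most $r$, and apply Lemma 2 with $\ell=1$ in each block. The union $G$ is a grid with at most $N$ points. Summing over the blocks $F$,

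$$f^G(x)\le\frac43\sum_Ff(x1_F)\le\frac{8n}{3r}f(x).$$

Since $\log N\le\log n+3r\le4\sqrt{nr}$, we have

$$1/\kappa\le\frac{2\log N}{n-1}\le16\sqrt{r/n}.$$

Thus $8n/(3r)\le e^7\kappa^2\le\kappa^{7\cdot324+2}\le\kappa^{2300}$. •

### 3.2 Procedure Signal Design

> **Input:** LIMID $\mathcal L$ of a POMDP with $n$ states and decisions $d_1,\dots,d_k$.
>
> **Output:** Signal covering $\mathcal L^{(N)}$; $\mathrm{EU}(\mathcal L^{(N)})$; strategy $q_N$ for $\mathcal L$.
>
> **Initialization:** Choose any $N\ge n$.
>
> **Repeat** (until interrupted)
>
> 1. If $\mathcal L$ has at most $N$ histories at each stage, let $\mathcal L^{(N)}$ be $\mathcal L$ with constant signals, let $q_N$ be optimal, and stop.
> 2. For $t=k,\dots,1$, define
> $$f_t(x)=\max_a\Big\{\langle u_t(\cdot,a),x\rangle+\sum_oW_{t+1}(M_t^{a,o}x)\Big\}, \tag{3}$$
> where the sum is absent for $t=k$. Let $G_t$ be the grid of Corollary 1 for $f_t$, and let $W_t=f_t^{G_t}$. Write $\lambda^t(x)$ for a minimizer in (2).
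> 3. Form $\mathcal L'$ with signals $z_t\in G_t$, as follows. Let $x=\pi^{o_1}$ if $t=1$, and $x=M_{t-1}^{d_{t-1},o_t}z_{t-1}$ otherwise. Put
> $$P(z_t=g\mid s_t,o_t,z_{t-1},d_{t-1})=\lambda^t_g(x)\,g(s_t)/x(s_t), \tag{4}$$
> with an arbitrary distribution if $x(s_t)=0$.
> 4. Let $\mathcal L^{(N)}$ be the covering of least expected utility formed so far.
> 5. Let $q_N$ choose a maximizer of (3) at $x=M_{t-1}^{d_{t-1},o_t}\cdots M_1^{d_1,o_2}\pi^{o_1}$.
> 6. Increase $N$, for instance by doubling it.

**Procedure 1** *Procedure Signal Design, an anytime procedure for upper bounds of guaranteed quality.*

Formula (4) is the splitting of beliefs used by Aumann and Maschler (1995). Our main theorem retains the three properties in Theorem 2 of Nilsson and Höhle, now for signal coverings, and adds a fourth.

**Theorem 1** *For every POMDP $\mathcal L$ and every $N$ visited by Procedure 1, the following statements hold:*

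1. **(Soluble Covering)** *$\mathcal L^{(N)}$ is a signal covering of width at most $N$. It is evaluated by an $N$-chain whose states are its beliefs.*
2. **(Iterative Improvement)** *$\mathrm{EU}(\mathcal L^{(N)})$ is non-increasing in $N$.*
3. **(Convergence)** *$\mathrm{EU}(\mathcal L^{(N)})=\mathrm{EU}(\mathcal L)$ after finitely many rounds.*
4. **(Rate)** *With $\kappa$ as in (1),*
$$\mathrm{EU}(q_N)\le\mathrm{EU}(\mathcal L)\le\mathrm{EU}(\mathcal L^{(N)})\le\kappa^{2300k}\,\mathrm{EU}(q_N).$$
*If $N\ge18^{n-1}$, the factor can be replaced by $\exp(243kN^{-2/(n-1)})$. It is then at most $1+\varepsilon$ whenever $0<\varepsilon\le1$ and $N\ge(729k/\varepsilon)^{(n-1)/2}$.*

**Proof:** Statements 2 and 3 follow from steps 4 and 1. If the procedure stops in step 1, the other statements are immediate. It remains to examine the covering $\mathcal L'$ of step 3.

We show by induction that the belief at stage $t$ equals $z_t$. For $t>1$, condition on a history at stage $t-1$ and on $d_{t-1}$. By the induction hypothesis, the event $\{s_t=s,\,o_t=o\}$ has probability $x(s)$, with $x$ as in step 3. For $t=1$ this holds by definition. By (4),

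$$P(s_t=s,\ o_t=o,\ z_t=g)=\lambda_g^t(x)\,g(s). \tag{5}$$

This is also true if $x(s)=0$, because $\lambda^t_g(x)g\le x$. So the new belief is $g$.

It follows that the expected reward and the distribution of $z_{t+1}$ depend on the past only through $(z_t,d_t)=(g,a)$. They are $\langle u_t(\cdot,a),g\rangle$ and $\sum_o\lambda^{t+1}(M_t^{a,o}g)$. These tables define the $N$-chain. By backward induction and (3), the optimal utility from a history with $z_t=g$ is $f_t(g)$, both in the chain and in $\mathcal L'$. This proves statement 1 and shows that

$$\mathrm{EU}(\mathcal L')=\sum_oW_1(\pi^o).$$

Let $\rho\ge1$ be the factor in Corollary 1, so that $W_t\le\rho f_t$. With $a$ the maximizer chosen in (3), define

$$J_t(x)=\langle u_t(\cdot,a),x\rangle+\sum_oJ_{t+1}(M_t^{a,o}x),$$

again without the sum for $t=k$. Then $\mathrm{EU}(q_N)=\sum_oJ_1(\pi^o)$.

We have $W_k\le\rho J_k$. If $W_{t+1}\le\rho^{k-t}J_{t+1}$, then $f_t\le\rho^{k-t}J_t$ because the rewards are non-negative, and so $W_t\le\rho^{k-t+1}J_t$. Hence

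$$\mathrm{EU}(\mathcal L^{(N)})\le\mathrm{EU}(\mathcal L')\le\rho^k\,\mathrm{EU}(q_N).$$

The last assertion follows from $e^{\varepsilon/3}\le1+\varepsilon$. •

The guarantee does not involve the probabilities, the size of the rewards, or the numbers of actions and observations.

**Example 2** Take the Sensor example with $k=10000$, and use the grids of Lemma 2 with $\ell=502$. They have at most $3015$ points, and $(1-1/(4\ell^2))^{-k}<1.01$. So a chain with $3015$ states gives a bound within one percent, for any error rates.

## 4 Limits on upper bounds for POMDPs

We now show that Theorem 1 is best possible up to constants. The results concern all signal coverings, including those designed with full knowledge of the model and unlimited computation.

### 4.1 Relative error

**Theorem 2** *For all $N\ge n\ge2$ and $k\ge1$, there is a POMDP $\mathcal L$ with $n$ states, $k$ stages and $\mathrm{EU}(\mathcal L)>0$, such that every signal covering $\mathcal L'$ of width at most $N$ satisfies*

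$$\mathrm{EU}(\mathcal L')\ge\kappa^{k/512}\,\mathrm{EU}(\mathcal L).$$

**Proof:** Below we choose finite sets $X,\mathcal A\subset[0,1]^n$ of observations and actions, and a positive probability distribution $w$ on $X$. They will be such that $f(x)=\max_{a\in\mathcal A}\langle a,x\rangle$ equals one on $X$.

At each stage, the pair $(s_t,o_t)$ is drawn afresh, taking the value $(s,x)$ with probability $v\,w(x)x(s)$. Here $v$ is the normalizing constant. The action $a$ succeeds with probability $a(s_t)$, and a failure stops the process. The only reward is $u_k(s,a)=a(s)$. The expected utility is thus the probability of $k$ successes, and $\mathrm{EU}(\mathcal L)=v^k$.

Let $G$ be the set of beliefs of $\mathcal L'$ at stage $t$. Condition on the previous history and decision, and on reaching stage $t$. The probability that $s_t=s$, $o_t=x$ and the belief is $g$ is proportional to $g(s)$. We may therefore write it as $v\,w(x)\lambda_g(x)g(s)$, where $\lambda\ge0$ and $\sum_g\lambda_g(x)g=x$. An action that is best for the current belief succeeds with probability $vR$, where

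$$R=\sum_xw(x)\sum_{g\in G}\lambda_g(x)f(g).$$

It suffices to arrange that $R\ge\kappa^{1/512}$ for all such $G$ and $\lambda$. We consider two cases.

*Case 1: $\kappa\ge35^2$.* Let $w$ be uniform on the indicator vectors of the non-empty sets $S\subseteq\{1,\dots,n\}$, and let $\mathcal A=\{e_1,\dots,e_n\}$.

A uniformly random subset contains a given set of more than $\log_2(4N)$ elements with probability at most $1/(4N)$. So with probability at least $1/4$, it has at least $n/2$ elements and contains no support of a member of $G$ with more than $\log_2(4N)$ elements. Excluding the empty set only increases this probability.

For the indicator $x$ of such a set, $\sum_g\lambda_g(x)\ge n/2$. Moreover $f(g)\ge1/\log_2(4N)$ whenever $\lambda_g(x)>0$. Hence

$$R\ge\frac n{8\log_2(4N)}\ge\frac n{35\log N}.$$

Put $y=2\log N/(n-1)$. Then $1/\kappa=1-e^{-y}\ge\min(y,1)/2$. As $\kappa>2$, this gives $\kappa\le2/y\le n/\log N$. Thus $R\ge\kappa/35\ge\kappa^{1/2}$.

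*Case 2: $\kappa<35^2$.* Put $\tau=N^{-2/(n-1)}$. The convexity of $-\log(1-\tau)$ gives $\log\kappa\le8\tau$ in this range.

Let $S_+$ be the non-negative part of the unit sphere, with its uniform distribution. Divide it into finitely many cells of positive measure and diameter at most $\delta$. Let $X=\mathcal A$ contain one point from each cell, and let $w$ be the measure of that cell.

Put $m(x)=\max_{g\in G}\langle g,x\rangle/|g|$. For $x\in X$,

$$1=\sum_g\lambda_g(x)\langle g,x\rangle\le m(x)\sum_g\lambda_g(x)|g|.$$

Also $f(g)\ge(1-\delta)|g|$. By Jensen's inequality,

$$R\ge\frac{1-\delta}{\sum_xw(x)m(x)}.$$

A cap of angular radius $\arcsin r$ occupies the fraction $I(r)/(2I(1))$ of the sphere, where

$$I(r)=\int_0^rs^{n-2}(1-s^2)^{-1/2}\,ds\le r^{n-1}I(1).$$

It therefore occupies at most the fraction $(2r)^{n-1}$ of $S_+$. For $r^2=\tau/16$, any $N$ such caps cover at most half of $S_+$. The mean of $m$ over $S_+$ is then at most

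$$\tfrac12+\tfrac12\sqrt{1-\tau/16}\le1-\tau/64.$$

Since $m$ is 1-Lipschitz, $R\ge(1-\delta)/(1-\tau/64+\delta)$. For $\delta$ small enough in terms of $\tau$, this is at least $e^{\tau/64}\ge\kappa^{1/512}$. •

### 4.2 Absolute error

The POMDPs of Theorem 2 may stop, and their values are small. One might hope that the horizon matters less when an absolute error is tolerated. The next theorem, which is proved in Appendix B, rules this out.

**Theorem 3** *For each $n\ge2$ there is $c_n>0$ with the following property. For all $k\ge1$ and $0<\varepsilon\le c_n$, there is a POMDP $\mathcal L$ with $n$ states and $k$ stages such that:*

1. *The process never stops, and the hidden state never changes.*
2. *The total utility lies in $[0,1]$, and $\mathrm{EU}(\mathcal L)\ge1/2$.*
3. *The numbers of actions and observations are bounded in terms of $n$ and $\varepsilon$ alone.*
4. *Every signal covering with $\mathrm{EU}(\mathcal L')\le\mathrm{EU}(\mathcal L)+\varepsilon$ has width at least $c_n(k/\varepsilon)^{(n-1)/2}$.*

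Two comments are in order.

1. For fixed $n$, small $\varepsilon$ and total utility in $[0,1]$, Theorems 1 and 3 show that the worst-case width needed for error $\varepsilon$ has exact order $(k/\varepsilon)^{(n-1)/2}$. This holds for both absolute and relative error.
2. Both converses apply to interpolation methods. Suppose a method stores values at $N$ beliefs per stage and evaluates other beliefs by convex combinations of these. Suppose also that each stored value is at least its backup from the next stage. Inserting the method's weights in (4) gives a covering of width at most $N$. By (5) and backward induction, the value of that covering is at most the method's bound.

## 5 Upper bounds for general LIMIDs

When information is forgotten, soluble coverings cannot in general approach $\mathrm{EU}(\mathcal L)$.

**Example 3** Consider the game underlying the inequality of Clauser *et al.* (1969). There are independent fair bits $x_1,x_2$ and binary decisions with $\mathrm{pa}(d_i)=\{x_i\}$. A single value node pays one if $d_1+d_2\equiv x_1x_2\pmod 2$. The four equations cannot all hold, and constant decisions satisfy three of them, so $\mathrm{EU}(\mathcal L)=3/4$.

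In a soluble covering, suppose $d_2$ is last in the ordering. Then $x_1$ and $d_1$ must be parents of $d_2$, since they are adjacent to the value node. So every soluble covering has value one.

We avoid this obstacle with the common information approach of Nayyar *et al.* (2013). Before any signal is added, each decision is replaced by the choice of a rule for using the information that will later be forgotten.

Fix a topological order of the set $V$ of chance and decision nodes, and let $d_1,\dots,d_k$ be the decisions in that order. Let $V_t$ be the set of nodes preceding $d_t$, and let $V_{k+1}=V$. The information that is never forgotten from stage $t$ on is

$$C_t=\bigcap_{i\ge t}\mathrm{pa}(d_i),\qquad C_0=\emptyset.$$

**Definition 3** The *interface* $S_t$ consists of those nodes of $V_t$ that satisfy at least one of the following conditions:

1. The node has a chance child outside $V_t$.
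2. The node has a value child whose parents are not all in $V_t$.
3. The node is a parent of some $d_i$ with $i\ge t$, but is not in $C_t$.

The *interface size* is $n=\max\{2,|\mathcal X_{S_1}|,\dots,|\mathcal X_{S_k}|\}$.

For a POMDP with full memory, $S_t=\{s_t\}$. If only the current observation is available, then $S_t\subseteq\{s_t,o_t\}$.

**Theorem 4** *Let $\mathcal L$ be any LIMID with $k$ decisions and interface size $n$. For $N=n,n+1,\dots$ one can construct $N$-chains $\mathcal M_N$, and strategies $q_N$ for $\mathcal L$, such that the following statements hold:*

1. **(Soluble)** *$\mathcal M_N$ is soluble.*
2. **(Iterative Improvement)** $\mathrm{EU}(\mathcal L)\le\mathrm{EU}(\mathcal M_{N+1})\le\mathrm{EU}(\mathcal M_N)$.
3. **(Convergence)** *$\mathrm{EU}(\mathcal M_N)=\mathrm{EU}(\mathcal L)$ for all large $N$.*
4. **(Rate)** *$\mathrm{EU}(\mathcal M_N)\le\kappa^{2300k}\,\mathrm{EU}(q_N)$, with the same refinements as in Theorem 1.*

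**Proof:** We construct a POMDP. Its state at stage $t$ is the configuration of $S_t$, and its observation is the configuration of $C_t\setminus C_{t-1}$. Its actions are the maps

$$a:\mathcal X_{\mathrm{pa}(d_t)\setminus C_t}\to\mathcal X_{d_t}.$$

Put $B_t=V_{t+1}\setminus V_t$. The state and the action determine $d_t$, since $\mathrm{pa}(d_t)\setminus C_t\subseteq S_t$. The other nodes of $B_t$ are chance nodes with parents in $S_t\cup B_t$. So the distribution of $B_t$ given the past depends only on the state and the action.

By Definition 3 and the inclusion $C_t\subseteq C_{t+1}$, both $S_{t+1}$ and $C_{t+1}\setminus C_t$ lie in $S_t\cup B_t$. This defines the transition probabilities.

Assign a value node to stage $t$ if its last parent is in $B_t$. All its parents are then in $S_t\cup B_t$. Let $u_t$ be the expected sum of these utilities, given the state and the action. The remaining value nodes have all their parents in $V_1$, and we add their expectations to $u_1$.

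In a deterministic strategy for this POMDP, the action at stage $t$ is a function of the observations so far, that is, of the configuration of $C_t$. Such a function is the same thing as a deterministic policy for $d_t$ in $\mathcal L$. Corresponding strategies have equal expected utility. Both problems have deterministic optimal strategies, so their values agree.

Now apply Theorem 1, increasing $N$ by one in each round and keeping the last output once the procedure stops. •

## 6 Conclusion

Disclosing whole variables gives bounds that may stall for POMDPs and may fail to converge for LIMIDs. Designed signals, combined with the use of common information, remove both defects.

### 6.1 Performance of the procedures

The guarantees compare as follows.

| | Nilsson and Höhle (2001) | Signal Design |
|---|---|---|
| POMDP, table size for error $\varepsilon$ | may be exponential in $k$ | order $(k/\varepsilon)^{(n-1)/2}$, optimal for signal coverings |
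| POMDP, worst-case ratio at width $N$ | no bound given | $\kappa^{\Theta(k)}$, optimal for signal coverings |
| General LIMID | need not converge | converges, with ratio $\kappa^{O(k)}$ |

We have not tried to optimize the constants, and we report no experiments.

### 6.2 Future work

The constant in Theorem 3 depends on $n$, and its true order is open. Also, our converses concern the disclosure of information alone. They do not cover bounds in which the decision maker pays a penalty for using it (Brown *et al.* 2010).

### 6.3 Implementation issues

Suppose there are $A$ actions and $B$ observations. By (2) and (3), the set $\{x\ge0:f_t(x)\le1\}$ is the projection of a polyhedron with $O(ABN)$ variables and constraints. The grid $G_t$ is found by at most $N$ concave maximizations over coordinate sections of this set. The weights in (4) require at most $ABN$ linear programs per stage. So a round of steps 2–4 consists of polynomially many convex programs of polynomial size, and no histories are enumerated.

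## Appendix A

The grid points are found by the logarithmic maximization that underlies the factorization theorem of Lozanovskii (1969).

**Proof (Lemma 2):** Put $\theta=1-1/(4\ell^2)$. For each non-negative integer vector $j$ with sum $n\ell$, form the probability vector $\nu(i)=j(i)^2/|j|^2$. Let $\mathcal N$ be the set of these vectors. We first show that for every probability vector $\mu$, some $\nu\in\mathcal N$ satisfies

$$\Big(\sum_i\sqrt{\mu(i)\nu(i)}\Big)^2\ge\theta. \tag{6}$$

Let $y$ be the multiple of $\sqrt\mu$ with sum $n\ell$, so that $|y|^2\ge n\ell^2$. Let $Y_i$ be its partial sums, let $\omega$ be uniform on $[0,1)$, and put

$$j(i)=\lfloor Y_i+\omega\rfloor-\lfloor Y_{i-1}+\omega\rfloor.$$

Then $j$ has sum $n\ell$, and $j(i)$ is a rounding of $y(i)$ with mean $y(i)$. Its variance is at most $1/4$, so $|j-y|^2\le n/4$ for some $\omega$. The squared sine of the angle between $j$ and $y$ is then at most $1/(4\ell^2)$. This is (6).

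Next let $I=\{i:f(e_i)>0\}$. The set

$$K=\{x\ge0:\ x=x1_I,\ f(x)\le1\}$$

is compact and convex. For $\nu\in\mathcal N$, put $I_\nu=\{i\in I:\nu(i)>0\}$, and let $x^\nu$ maximize $\sum_{i\in I_\nu}\nu(i)\log x(i)$ over $K$. It is positive on $I_\nu$. Differentiating towards any $x\in K$ gives

$$\sum_{i\in I_\nu}\nu(i)\,\frac{x(i)}{x^\nu(i)}\le1. \tag{7}$$

Let $G$ consist of $e_1,\dots,e_n$ and the normalizations of all non-zero vectors $x^\nu1_F$. This is a grid, and

$$|G|\le n+(2^n-1-n)|\mathcal N|\le(2^n-1)\binom{n\ell+n-1}{n-1}.$$

The second bound on $|G|$ follows from $2^n-1\le3^{n-1}$ and

$$\binom{n\ell+n-1}{n-1}\le(\ell+1)^{n-1}\frac{n^n}{n!}\le(e\ell+e)^{n-1}.$$

Let $K'$ be the convex hull of all the vectors $x^\nu1_F$. We claim that $\theta K\subseteq K'$. By separation, it suffices to show that $\max_{K'}\langle\beta,\cdot\rangle\ge\theta\langle\beta,x\rangle$ for all $x\in K$ and $\beta\in\mathbb R^n$. The maximum equals $\max_\nu\langle\beta^+,x^\nu\rangle$, so we may assume that $\beta\ge0$ and $\langle\beta,x\rangle=1$.

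Apply (6) to $\mu(i)=\beta(i)x(i)$, which vanishes outside $I$. By the Cauchy–Schwarz inequality and (7),

$$\theta\le\Big(\sum_{i\in I_\nu}\beta(i)x^\nu(i)\Big)\Big(\sum_{i\in I_\nu}\nu(i)\frac{x(i)}{x^\nu(i)}\Big)\le\langle\beta,x^\nu\rangle.$$

This proves the claim.

By Lemma 1, $f^G\le1$ on $K'$. By homogeneity, $f^G\le f/\theta$ on vectors supported in $I$. Finally, $f^G(e_i)=0$ for $i\notin I$, so $f^G(x)\le f^G(x1_I)\le f(x)/\theta$ for all $x\ge0$. •

## Appendix B

To prove Theorem 3, we use many weak observations, which make the belief diffuse. An accurate covering can move the belief only slightly with each signal (Lemma 4). The difficulty is that many slight moves might herd the beliefs into a few small clusters, where few grid points would do. Lemma 5 excludes this. It is a discrete counterpart of the occupation estimates of Krylov (1980). Its proof uses the maximal covariance functional known from martingale transport (Backhoff-Veraguas *et al.* 2020).

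Put $p=n-1$. Below, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

**The POMDP.** The states are $0,\dots,p$, the prior $b_0$ is uniform, and the state never changes. Put

$$\eta=\frac1{12n\sqrt k},\qquad J=\lceil\varepsilon^{-1/2}\rceil.$$

The observations are the vectors $y$ with $y(0)=0$ and $y(1),\dots,y(p)\in\{-1,-1+1/J,\dots,1\}$. They are independent given the state, with

$$P(y\mid s)=(2J+1)^{-p}\,(1+\eta y(s)).$$

The decisions $d_1,\dots,d_{k-1}$ have one option each. The decision $d_k$ selects $a$ from a finite $\sqrt\varepsilon$-net of the probability vectors that contains $b_0$. It earns $1-|e_s-a|^2/2\in[0,1]$. Under the belief $b$, the expected reward is

$$\tfrac12\left(1+|b|^2-|a-b|^2\right). \tag{8}$$

The action $b_0$ always earns at least $1/2$. So statements 1–3 of the theorem hold.

Under the belief $b$, the observation $y$ has probability $(2J+1)^{-p}(1+\eta\langle b,y\rangle)$. It leads to the belief $T_b(y)$ given by

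$$T_b(y)(i)=b(i)\,\frac{1+\eta y(i)}{1+\eta\langle b,y\rangle}=b(i)+\eta\,b(i)\,\frac{y(i)-\langle b,y\rangle}{1+\eta\langle b,y\rangle}. \tag{9}$$

Call $b$ *central* if all $n$ coordinates are at least $1/(2n)$.

**Lemma 3** *We always have $|T_b(y)-b|\le3\eta$. If $b$ is central, then:*

1. $|T_b(y)-T_b(y')|\ge c\eta|y-y'|$.
2. *Under the belief $b$, the covariance matrix of coordinates $1,\dots,p$ of $T_b(y)$ is at least $c_1\eta^2$ times the identity. Here $c_1\in(0,1]$ depends only on $n$.*

**Proof:** By (9), the $\ell_1$ norm of $T_b(y)-b$ is at most $2\eta/(1-\eta)\le3\eta$.

Let $b$ be central and $x=T_b(y)$. Then $x(0)\ge1/(4n)$ and

$$1+\eta y(i)=\frac{x(i)\,b(0)}{x(0)\,b(i)}.$$

The right side is $C$-Lipschitz in $x$, which gives statement 1.

Let $v(0)=0$ and put $v'(i)=v(i)-\langle v,b\rangle$ for $i\ge1$. By (9),

$$\langle v,T_b(y)-b\rangle=\frac{\eta\sum_{i\ge1}y(i)b(i)v'(i)}{1+\eta\langle b,y\rangle}.$$

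This has mean zero. Under the uniform distribution, $y(1),\dots,y(p)$ are independent and centred, with variance at least $1/3$. So the second moment under the belief $b$ is at least $(\eta^2/6)\sum_{i\ge1}b(i)^2v'(i)^2$. Finally, $\sum_{i\ge1}b(i)v'(i)=b(0)\langle v,b\rangle$, whence $|v|\le C|v'|$. This gives statement 2. •

Now fix a signal covering of width $N$ with $\mathrm{EU}(\mathcal L')\le\mathrm{EU}(\mathcal L)+\varepsilon$. Let $b_t$ be its belief at stage $t$. The belief just before $z_t$ is received is $b_t'=T_{b_{t-1}}(o_t)$. The sequence $b_0,b_1',b_1,b_2',\dots$ is a martingale. Put

$$\sigma_t=E|b_t-b_t'|^2.$$

**Lemma 4** $\sum_t\sigma_t\le C\varepsilon$.

**Proof:** Let $H_t(b)$ be the expected squared norm of the final belief, if the belief at stage $t$ is $b$ and no further signals are given. Then

$$H_t(b)=E\,\frac{|Lb|^2}{\langle L,b\rangle},\qquad L(i)=\prod_{r=t+1}^k(1+\eta y_r(i)).$$

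Here the $y_r$ are independent and uniform, and $Lb$ is the coordinatewise product.

Let $v$ have coordinate sum zero. The second derivative of the integrand in the direction $v$ is

$$\frac{2|Lv'|^2}{\langle L,b\rangle},\qquad\text{where}\quad v'=v-\frac{\langle L,v\rangle}{\langle L,b\rangle}\,b.$$

Since $v=v'-(\sum_iv'(i))\,b$, we have $|v|\le(1+\sqrt n)|v'|$.

The $L(i)$ are independent, with mean one and variance at most $(1+\eta^2)^k-1\le1/8$. So they all lie in $[1/2,3/2]$ with probability at least $2^{-p}$. It follows that $H_t(b)-c|b|^2$ is convex on the simplex, with $c$ independent of $t$, $k$ and $\varepsilon$.

We have $EH_t(b_t')=EH_{t-1}(b_{t-1})$ and $E[b_t\mid b_t']=b_t'$. Therefore

$$E|b_k|^2-H_0(b_0)=\sum_tE\left[H_t(b_t)-H_t(b_t')\right]\ge c\sum_t\sigma_t.$$

By (8), $\mathrm{EU}(\mathcal L)\le(1+H_0(b_0))/2$ and $\mathrm{EU}(\mathcal L')\ge(1+E|b_k|^2-\varepsilon)/2$. So the left side is at most $3\varepsilon$. •

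For the next lemma, identify a belief with its coordinates $1,\dots,p$. Put $\gamma=c_1/4$, and tile $\mathbb R^p$ by half-open cubes $Q$ of side $h=\gamma\eta/(4p)$. Let $w_{t,Q}$ be the probability that $b_{t-1}$ is central and lies in $Q$.

**Lemma 5** $\sum_{t=1}^k\sum_Qw_{t,Q}^{1+1/p}\le8/h$.

**Proof:** For a random belief $b$, let $\Phi(b)$ be the maximum of $E\langle b,Z\rangle$ over all couplings of $b$ with a vector $Z$ that is uniform on $[0,1]^p$. Then $0\le\Phi\le1$. Also $\Phi(b_t)\ge\Phi(b_t')$, because an optimal $Z$ for $b_t'$ can be taken conditionally independent of $b_t$ given $b_t'$. It therefore suffices to prove

$$\Phi(b_t')\ge\Phi(b_{t-1})+\frac h8\sum_Qw_{t,Q}^{1+1/p}. \tag{10}$$

Start from an optimal coupling $(b_{t-1},Z)$. We build a coupling of $b_t'$ and $Z$ separately on each part of a partition of the sample space, keeping both conditional distributions on each part.

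Where $b_{t-1}$ is not central, draw $b_t'$ independently of $Z$ given $b_{t-1}$. This leaves the expected inner product unchanged.

Now condition on the event that $b_{t-1}$ is central and lies in $Q$. Let $w>0$ be its probability. Let $\bar b$ be the common conditional mean of $b_{t-1}$ and $b'_t$, let $\bar Z$ be that of $Z$, and put $D=E\|Z-\bar Z\|_1$.

The conditional density of $Z$ is at most $1/w$. So the cube of side $(w/2)^{1/p}$ centred at $\bar Z$ has probability at most $1/2$, and

$$D\ge w^{1/p}/8. \tag{11}$$

Since $Q$ has side $h$,

$$E\langle b_{t-1},Z\rangle\le\langle\bar b,\bar Z\rangle+hD. \tag{12}$$

Choose $i$ with $E|Z(i)-\bar Z(i)|\ge D/p$. Let $\xi(Z)$ be one half of the difference between $\mathrm{sign}(Z(i)-\bar Z(i))$ and its mean. Then

$$|\xi|\le1,\qquad E\xi=0,\qquad E[\xi Z(i)]\ge D/(2p).$$

Let $\Sigma$ be the conditional covariance matrix of $b_t'$, and put

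$$\zeta(x)=\gamma\eta\,\langle e_i,\Sigma^{-1}(x-\bar b)\rangle.$$

By Lemma 3 and the law of total variance, the eigenvalues of $\Sigma$ are at least $c_1\eta^2$. Moreover $|b_t'-\bar b|\le3\eta+h\sqrt p\le4\eta$. Hence

$$|\zeta(b_t')|\le1,\qquad E\zeta(b_t')=0,\qquad E[\zeta(b_t')\,b_t']=\gamma\eta\,e_i.$$

Thus $1+\zeta(x)\xi(z)$ is the density of a coupling of $b_t'$ and $Z$, relative to the product of their conditional distributions. Under this coupling,

$$E\langle b_t',Z\rangle=\langle\bar b,\bar Z\rangle+\gamma\eta\,E[\xi Z(i)]\ge\langle\bar b,\bar Z\rangle+2hD.$$

By (11) and (12), the gain is at least $hw^{1/p}/8$. Multiplying by $w$ and summing over $Q$ gives (10). •

**Proof (Theorem 3):** It remains to prove statement 4. Recall that $1/k$ is a constant multiple of $\eta^2$, and $h$ is a constant multiple of $\eta$. By Lemmas 4 and 5 and Markov's inequality, some stage $t$ satisfies both

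$$\sigma_t\le C\varepsilon\eta^2\qquad\text{and}\qquad\sum_Qw_{t,Q}^{1+1/p}\le C\eta. \tag{13}$$

Martingale increments are orthogonal. So for $\varepsilon$ small enough in terms of $n$,

$$E|b_{t-1}-b_0|^2\le9k\eta^2+C\varepsilon\le\frac1{8n^2}.$$

Hence $b_{t-1}$ is central with probability at least $1/2$.

Call $Q$ *light* if $w_{t,Q}\le M\eta^p$. By (13), the other tiles have total weight at most $CM^{-1/p}$. Fix $M$, depending only on $n$, so that this is at most $1/4$. By (13) again, there is $r=C\eta\sqrt\varepsilon$ with $P(|b_t-b_t'|>r)\le1/8$.

So with probability at least $1/8$, the belief $b_{t-1}$ is central and in a light tile, and $b_t'$ is within distance $r$ of one of the at most $N$ values of $b_t$.

We bound the probability that this happens for one given value $g$. The belief $b_{t-1}$ must lie within $3\eta+r\le C\eta$ of $g$. This leaves at most $C$ light tiles, of total weight at most $C\eta^p$.

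Given such a belief $b$, Lemma 3 shows that the observations $y$ with $|T_b(y)-g|\le r$ form a set of diameter at most $C\sqrt\varepsilon$. The observations have spacing $1/J\ge\sqrt\varepsilon/2$, so this set has at most $C$ elements. Each has probability at most $2\varepsilon^{p/2}$. Summing over $g$,

$$\tfrac18\le CN\eta^p\varepsilon^{p/2}.$$

That is, $N\ge c\,(k/\varepsilon)^{p/2}$. •
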